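# A Counting Proof of Scarf's Theorem on a Class of Nonconvex Programming Problems

Claude

*Autonomous unpublished manuscript*

In 1966 Scarf [1] studied the following extension of Lemke's complementarity problem [2]. Vectors $a_1,\dots,a_m$ in $\mathbb R^n$ and numbers $b_1,\dots,b_m$ are given, and their indices are divided into $n$ nonempty sets $S_1,\dots,S_n$. Put

$$f_k(x)=\max_{i\in S_k}\,(a_i\cdot x-b_i).$$

When is there a vector $x$ with

$$x_k\ge 0,\qquad f_k(x)\ge 0,\qquad x_kf_k(x)=0\qquad (k=1,\dots,n)\,? \tag{1}$$

The difficulty is that the inequalities $f_k(x)\ge0$ need not define a convex set. Scarf gave a sufficient condition, (H) below, and proved it sufficient by an algorithm. His argument uses an artificial variable, a large bounding constant, two types of basis, six pivoting rules, and the reversibility of the pivot steps.

Two other approaches are known. Neogy, Sinha, Das and Gupta [3] recast the problem as a vertical complementarity problem in the sense of Cottle and Dantzig [4], which passes the question of existence to the pivoting theory of that problem. Alternatively, one may treat (1) as a nonlinear complementarity problem, as in Karamardian [5], and appeal to a fixed point theorem. That argument is short once Brouwer's theorem is granted. But Brouwer's theorem is itself a quick consequence of Scarf's, as Section 3 shows, so the appeal only moves the difficulty elsewhere.

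This note proves Scarf's theorem by counting vertices in the original space. It needs no auxiliary variable, starting basis, pivoting rule or fixed point theorem. The idea is to reverse the troublesome inequalities. The conditions $f_k(x)\le0$ are convex, and they cut out a polytope in each face of the nonnegative orthant. When certain vertices of all these polytopes are counted together, those which fail to solve (1) are counted an even number of times.

The parity lemma for a single polytope is the argument of Lemke and Howson [6], in the form given by Végh and von Stengel [7, Section 2]. Its proof is included. The perturbation of $b$ is also standard. What I have not found in earlier work is the summation over faces in Section 2. Only existence is at issue here, and no new algorithm is claimed.

To state the theorem, regard $a_1,\dots,a_m$ as the rows of a matrix, and append the $n$ unit rows, each with constant $b_i=0$. The $k$th unit row forms a set $S_{-k}$ by itself. Row $i$ is *tight* at $x$ if $a_i\cdot x=b_i$.

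**DEFINITION:** A *feasible basis* consists of $n$ linearly independent rows such that, at the point $x$ where they are all tight, each of the $2n$ sets $S=S_{\pm k}$ satisfies the following conditions.

1. If $S$ meets the basis, then $\max_{i\in S}(a_i\cdot x-b_i)\le0$.
2. If $S$ does not meet the basis, then $\max_{i\in S}(a_i\cdot x-b_i)\ge0$.

**Theorem** (Scarf). *Suppose that*

$$\sum_{k=1}^n x_k\max_{i\in S_k}\,(a_i\cdot x)>0\quad\text{for every nonzero } x\ge0. \tag{H}$$

*Then for every $b=(b_1,\dots,b_m)$ there is a feasible basis which meets $S_k\cup S_{-k}$ for each $k=1,\dots,n$.*

The point determined by such a basis solves (1). It is enough to prove the theorem under the following assumption.

**NONDEGENERACY ASSUMPTION:** The rows which are tight at any one point are linearly independent.

Indeed, fix a nontrivial relation $\sum\lambda_ia_i=0$ for each dependent set of rows. These rows can all be tight at one point only if $\sum\lambda_ib_i=0$. This is a nontrivial equation in $b_1,\dots,b_m$, because the unit rows are independent. The assumption therefore holds off finitely many hyperplanes, and every $b$ is the limit of a sequence for which it holds. Condition (H) does not involve $b$. If the theorem is true along the sequence, then one basis serves for infinitely many terms. Its point $x$ depends continuously on $b$, so conditions 1 and 2 hold in the limit.

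## 1. The Count in a Single Polytope.

Let a set $Q\subset\mathbb R^d$, with $d\ge1$, be defined by finitely many linear inequalities, each carrying one of the labels $1,\dots,d$. A point of $Q$ is *completely labeled* if every label occurs among the inequalities tight at that point.

**Lemma 1.** *If $Q$ is bounded, and the inequalities tight at each of its points are linearly independent, then the number of completely labeled points is even.*

By independence, every completely labeled point is a vertex. Moreover, each vertex has exactly $d$ tight inequalities, and the edges leaving it are obtained by releasing any one of them. Mark the edges whose $d-1$ tight inequalities carry the labels $1,\dots,d-1$.

A completely labeled vertex lies on one marked edge. A vertex with the labels $1,\dots,d-1$ but not $d$ has one label twice, and so lies on two. No other vertex lies on any. Since $Q$ is bounded, each marked edge has two ends, and the lemma follows by counting ends.

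## 2. The Count Over All Faces of the Orthant.

Assume (H) and nondegeneracy. Call a point $x\ge0$ *complementary* if $x_kf_k(x)=0$ for every $k$, with no requirement on the signs of the $f_k(x)$.

At such a point each of the $n$ sets $S_k\cup S_{-k}$ contains a tight row. By nondegeneracy each contains exactly one, and these rows are independent. Hence there are finitely many complementary points, and at each of them exactly one of $x_k$ and $f_k(x)$ vanishes. Let

$$\nu(x)=\text{the number of indices } k \text{ with } f_k(x)<0.$$

If $\nu(x)=0$, the tight rows are the basis required by the theorem: the maximum in the Definition is zero for the sets which they meet, and positive for the others. So we need only find a complementary point with $\nu(x)=0$.

For each $J\subseteq\{1,\dots,n\}$ define the polyhedron

$$Q_J=\{x\ge0:\ f_k(x)\le0\ \text{ for } k\in J,\quad x_k=0\ \text{ for } k\notin J\}.$$

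**Lemma 2.** *If $J$ is not empty, then $Q_J$ contains an even number of complementary points.*

If $Q_J$ were unbounded it would contain a half-line. Its direction $\xi\ne0$ would satisfy $\xi\ge0$, with $\xi_k=0$ for $k\notin J$, and $\max_{i\in S_k}a_i\cdot\xi\le0$ for $k\in J$. This contradicts (H), so $Q_J$ is bounded.

Now regard $Q_J$ as a subset of $\mathbb R^J$. For $k\in J$, give the label $k$ to the inequality $x_k\ge0$ and to the inequalities $a_i\cdot x\le b_i$ with $i\in S_k$. Those tight at a point are independent in $\mathbb R^J$, since together with the unit rows for $k\notin J$ they are independent in $\mathbb R^n$. A point of $Q_J$ has the label $k$ exactly when $x_k=0$ or $f_k(x)=0$. The completely labeled points are thus the complementary ones, and Lemma 1 applies.

To finish, count the pairs $(J,x)$ in which $x$ is a complementary point of $Q_J$. The set $Q_\emptyset$ consists of the origin, which is complementary. By Lemma 2, the total number of pairs is therefore odd.

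On the other hand, fix a complementary point $x$ and ask for which $J$ it lies in $Q_J$. Each index $k$ is of one of three kinds.

- If $f_k(x)=0$, then $x_k>0$, and $J$ must contain $k$.
- If $f_k(x)>0$, then $x_k=0$, and $J$ must omit $k$.
- If $f_k(x)<0$, then $x_k=0$, and $J$ may contain $k$ or omit it.

There are exactly $2^{\nu(x)}$ such sets $J$. Consequently

$$\sum_{x\ \text{complementary}}2^{\nu(x)}\quad\text{is odd}.$$

Some complementary point must have $\nu(x)=0$, and the theorem is proved. ∎

## 3. Two Remarks on the Strength of the Theorem.

Nothing in this section is needed for the proof.

First, (H) was used only to show that the sets $Q_J$ are bounded. It may therefore be replaced by the weaker condition that every nonzero $x\ge0$ has an index $k$ with $x_k>0$ and $\max_{i\in S_k}a_i\cdot x>0$. Under this condition and nondegeneracy, the count shows that (1) has an odd number of solutions. When each $S_k$ is a single row these conclusions are classical; see Eaves [8].

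Second, the theorem yields Brouwer's theorem, as asserted earlier. The derivation combines the covering of Knaster, Kuratowski and Mazurkiewicz [9] with a use of squared distances like that of McLennan and Tourky [10].

Let $g$ map the simplex $\Delta=\{z\ge0:\sum z_k=1\}$ continuously into itself, and put $L_k=\{z\in\Delta:g_k(z)\le z_k\}$. Each $z\in\Delta$ lies in some $L_k$ with $z_k>0$, since otherwise $\sum g_k(z)>1$. Given $\epsilon>0$, choose a finite set $P_k\subset L_k$ which comes within $\epsilon$ of every point of $L_k$. For each $p\in P_k$, place in $S_k$ the row $2p+(2-|p|^2)(1,\dots,1)$, with constant $1$.

These rows are strictly positive, so (H) holds and (1) has a solution $x$. It is nonzero because $f_k(0)=-1$. Writing $x=sz$ with $s>0$ and $z\in\Delta$, we have

$$f_j(x)=s\left(2+|z|^2-\operatorname{dist}(z,P_j)^2\right)-1\qquad(j=1,\dots,n).$$

Take $k$ with $z_k>0$ and $z\in L_k$. Then $f_j(x)\ge0=f_k(x)$, so that $\operatorname{dist}(z,P_j)\le\operatorname{dist}(z,P_k)\le\epsilon$ for every $j$. As $\epsilon\to0$, any limit point $z^*$ of the points $z$ lies in every $L_j$. Thus $g(z^*)\le z^*$, and equality holds because both vectors lie in $\Delta$.
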